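\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\M}{\mathrm{M}}

\title{Lossless Multiple Release from a Single Noise Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson et al.~(2025) gave a meta theorem for \emph{lossless multiple
release}: if the noise of an additive mechanism satisfies a convolution
preorder, then requests at different privacy levels can be answered online,
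in any order, with no loss of accuracy and no gain from collusion.
Their proof is an induction over the requests.

We give a short proof in which the order of the requests plays no role.
One random path $(Z_\rho)_{\rho>0}$ is drawn before the data is seen, and
level $\rho$ is always answered with noise $Z_\rho$.
The path exists by compactness, and losslessness follows from a single
identity.
The proof also dispenses with an assumption behind the earlier induction,
that the extra noise leading from one level to another has a unique
distribution.
This holds for Gaussian, Laplace and Poisson noise, but does not follow from
the hypothesis of the theorem.
\end{abstract}

\section{Introduction}

A differentially private mechanism \citep{dwork2006} comes with a privacy
parameter $\rho$, and a larger $\rho$ gives a more accurate and less private
answer.
When analysts with different entitlements ask the same query, independent
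answers would let them pool their information.

\paragraph{Multiple releases.}
\citet{andersson2025} ask for answers that are individually distributed as
usual, yet correlated so that any group of them is a post-processing of its
least private member.
Their main theorem provides such answers for a large class of additive noise
mechanisms.
For a list of levels known in advance this is easy: start with the most
accurate answer and keep adding noise.
The content of the theorem is that the levels may arrive one at a time.
We remove this difficulty by treating \emph{all} levels as known in advance.

\subsection{Related Work}

The theorem and its definitions are due to \citet{andersson2025}.
They reduce to one coordinate, build a random walk for each finite set of
levels, pass from one walk to the next by induction and conditional sampling,
and then prove closure under invertible post-processing.
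We reuse their finite walk and their idea of undoing the post-processing, but
invoke none of their lemmas.
More recently, \citet{wang2026} treated a list of levels given in advance,
computing the steps of the walk as ratios of characteristic functions.

The idea of reading all releases off one stochastic process goes back to
\citet{koufogiannis2016}, who did so for Laplace and Gaussian noise; see also
\citet{whitehouse2022}.

Outside of privacy, compactness is a classical way to obtain a process with
prescribed marginals.
\citet{kellerer1972} used it for martingales, and our finite intersection
argument follows the pattern of Lemma~2.1 of \citet{beiglbock2016}.
\citet{benth2022} argue similarly for copulas.
The hard part of Kellerer's theorem is that weak limits can destroy the
Markov property.
We need only independence, which weak limits preserve.

\subsection{Basic Technique}

Consider a real query $f$ and Gaussian noise of variance $1/(2\rho)$.
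Draw a Brownian motion $B$, put $Z_\rho=B(1/(2\rho))$, and answer level $\rho$
with $Y_\rho=f(x)+Z_\rho$.
For $\rho\le r$ we have $Y_\rho=Y_r+(Z_\rho-Z_r)$.
The differences $Z_\rho-Z_r$ do not involve $x$ and are jointly independent
of $Z_r$, so anyone holding $Y_r$ could simulate all the noisier answers.
This uses only that $B$ has independent increments.
We show that a path with this property exists under the following condition.
Throughout, $\R_+=(0,\infty)$.

\begin{definition}[Convolution preorder]\label{def:preorder}
Distributions $(\DD(\rho))_{\rho\in\R_+}$ on $\R^d$ satisfy a
\emph{convolution preorder} if, whenever $r>s$, some distribution $\CC$ solves
$\DD(r)*\CC=\DD(s)$.
We call any such $\CC$ a \emph{bridge} from $r$ to $s$.
\end{definition}

\citet{andersson2025} impose this on a real-valued family and draw the $d$
coordinates of the noise independently from it.
That is a special case, since the $d$-fold product of a bridge is a bridge
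between the $d$-fold products.

\paragraph{Our contributions.}
We give a new proof of Theorem~4.4 of \citet{andersson2025}.

\begin{theorem}[Meta theorem, informal]
Adding noise that satisfies a convolution preorder, and then applying an
invertible map, supports lossless multiple release.
\end{theorem}

The proof (Section~\ref{sec:proof}) consists of one lemma and one identity.
It needs no induction over requests, no conditional resampling, no reduction
to one coordinate, and no separate lemma on post-processing.
It also covers noise with dependent coordinates.

In exchange we use three textbook theorems, those of Kolmogorov, Prokhorov and
Tychonoff.
The last two serve only to handle bridges that are not unique, a case that the
theorem includes but the earlier proof does not cover.
Appendix~\ref{app:bridges}, which is not part of our proof, shows that the
earlier induction cannot be repaired by any rule that picks a bridge from the
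two distributions it connects.
We know of no earlier proof that is complete under the stated hypothesis.

\section{Threat Model and Goals}

A curator holding $x\in\XX$ receives privacy levels one at a time and must
answer each without knowing the later ones.
An adversary obtains the answers for a finite set $S$ of levels.
Our goal is Definition~3.4 of \citet{andersson2025}, which we restate.

\begin{definition}[Lossless multiple release]\label{def:lossless}
A randomized procedure $\M$ implements mechanisms $\MM_\rho:\XX\to\YY$ with
\emph{lossless multiple release} if the following hold for all $x\in\XX$.
\begin{enumerate}
\item Each answer $\M(x,\rho)$ has the law of $\MM_\rho(x)$.
\item For each nonempty finite $S\subset\R_+$, the law of
$(\M(x,\rho))_{\rho\in S}$ given $\M(x,\max S)=y$ depends only on $y$ and $S$,
and not on $x$ or on the order of the requests.
\end{enumerate}
\end{definition}

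We allow $S$ to be any subset of the requested levels.
A post-processing $H:\R^d\to\YY$ is \emph{invertible} if it is measurable and
has a measurable left inverse $H^{-1}$.

\paragraph{Standard tools.}
Sets of distributions carry the topology of weak convergence.
We use the following facts (see, e.g., \citealp{dudley2002}).
\begin{itemize}
\item \emph{Prokhorov:} a tight, closed set of distributions on $\R^n$ is
compact.
\item \emph{Tychonoff:} a product of compact spaces is compact.
\item \emph{Kolmogorov:} suppose a law $P_S$ on $(\R^d)^S$ is given for each
nonempty finite $S\subset\R_+$, and $P_S$ is the $S$-marginal of $P_T$ whenever
$S\subseteq T$.
Then there are random vectors $(Z_\rho)_{\rho\in\R_+}$ on one probability space
with $(Z_\rho)_{\rho\in S}\sim P_S$ for all $S$.
\end{itemize}

\section{Lossless Multiple Release for Additive Noise}\label{sec:proof}

We first construct the noise, without reference to data or requests.

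\begin{lemma}[Noise path]\label{lem:path}
If $\DD$ satisfies a convolution preorder, then there are random vectors
$Z_\rho\sim\DD(\rho)$, $\rho\in\R_+$, on one probability space such that for
every $S=\{\rho_1>\dots>\rho_m\}$,
\begin{equation}\label{eq:indep}
Z_{\rho_1},\quad Z_{\rho_2}-Z_{\rho_1},\quad\dots,\quad
Z_{\rho_m}-Z_{\rho_{m-1}}\qquad\text{are independent.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_S$ be the set of laws of $(Z_\rho)_{\rho\in S}$ that have marginals
$\DD(\rho)$ and satisfy~\eqref{eq:indep}.
\begin{enumerate}
\item[(a)] \emph{$\Pi_S$ is nonempty.}
Draw $Z_{\rho_1}\sim\DD(\rho_1)$, and get $Z_{\rho_{j+1}}$ from $Z_{\rho_j}$ by
adding an independent sample of any bridge from $\rho_j$ to $\rho_{j+1}$.
\item[(b)] \emph{For $S\subseteq T$, the $S$-marginal of a law in $\Pi_T$ lies
in $\Pi_S$.}
Deleting a level either drops the last term of~\eqref{eq:indep} or replaces two
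adjacent terms by their sum.
\item[(c)] \emph{$\Pi_S$ is compact.}
It is tight by a union bound over its fixed marginals.
It is closed because both of its defining conditions are identities between
characteristic functions, and these pass to weak limits.
\end{enumerate}
In the compact space $\prod_S\Pi_S$ of all choices $(P_S)_S$, each constraint
``$P_S$ is the $S$-marginal of $P_T$'' defines a closed set.
Any finitely many constraints can be met: let $U$ be the union of the sets they
mention, pick $P_U$ by (a), use its marginals for the subsets of $U$ by (b),
and choose the other $P_S$ arbitrarily.
By compactness one choice meets all constraints, and Kolmogorov's theorem turns
it into the required $(Z_\rho)$.
\end{proof}

\begin{theorem}[Meta theorem]\label{thm:meta}
Let $f:\XX\to\R^d$, let $H:\R^d\to\YY$ be invertible, and let $\DD$ satisfy a
convolution preorder.
Then the mechanisms $\MM_\rho(x)=H(f(x)+Z)$, $Z\sim\DD(\rho)$, have an
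implementation with lossless multiple release.
\end{theorem}

\begin{proof}
Draw the path of Lemma~\ref{lem:path} once, keep it secret, and answer
\[
\M(x,\rho)=H(f(x)+Z_\rho).
\]
This has the law of $\MM_\rho(x)$ and does not depend on the other requests or
their order.
Fix $S$, and put $r=\max S$ and $W_\rho=Z_\rho-Z_r$.
By~\eqref{eq:indep}, the vector $(W_\rho)_{\rho\in S}$ is independent of $Z_r$,
hence of $\M(x,r)$.
Moreover,
\[
\M(x,\rho)=H\bigl(H^{-1}(\M(x,r))+W_\rho\bigr).
\]
So given $\M(x,r)=y$, the answers for $S$ are distributed as
$\bigl(H(H^{-1}(y)+W_\rho)\bigr)_{\rho\in S}$, whose law depends only on $y$
and $S$.
\end{proof}

\paragraph{Unique bridges.}
Under any law in $\Pi_S$, the increments in~\eqref{eq:indep} are distributed as
bridges.
If bridges are unique, as the earlier proof assumes, then each $\Pi_S$ is a
single law, and (b) says that these laws are consistent.
The lemma then follows from (a), (b) and Kolmogorov's theorem alone.

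\subsection{Sampling on Demand}

Like a random oracle, the path can be sampled lazily.
On a new request $\rho$, draw $Z_\rho$ from its conditional law given the noise
vectors stored so far, and store it.
These conditional laws exist because the vectors are Euclidean.
They all come from one process, so by the chain rule the answers have the same
joint law as above.
This gives an online procedure that holds at most $n$ noise vectors after $n$
requests.

If $\rho$ falls between adjacent stored levels $s<r$, then by~\eqref{eq:indep}
the task is to sample $Z_\rho-Z_r$ given $Z_s-Z_r$.
We thus recover the two-neighbor sampler of \citet{andersson2025}, with the law
of $Z_s-Z_r$ as the bridge from $r$ to $s$.

\section{Conclusion and Open Questions}

A convolution preorder yields a noise path with independent increments, and any
such path gives lossless multiple release.
Like the original, our theorem asserts existence and makes no claim about
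running time.
When bridges are not unique, our choice among them is not explicit.
Does a computable family $\DD$ always admit a noise path that can be sampled
computably?

\begin{thebibliography}{99}

\bibitem[Andersson et~al.(2025)]{andersson2025}
J.~D. Andersson, L.~Retschmeier, B.~Nelson, and R.~Pagh.
Private lossless multiple release.
In \emph{ICML}, 2025. arXiv:2505.22449.

\bibitem[Beiglb\"ock et~al.(2016)]{beiglbock2016}
M.~Beiglb\"ock, M.~Huesmann, and F.~Stebegg.
Root to Kellerer.
In \emph{S\'eminaire de Probabilit\'es XLVIII}, 2016. arXiv:1507.07690.

\bibitem[Benth et~al.(2022)]{benth2022}
F.~E. Benth, G.~Di~Nunno, and D.~Schroers.
A topological proof of Sklar's theorem in arbitrary dimensions.
\emph{Dependence Modeling}, 10, 2022.

\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley.
\emph{Probability and Measure}. Wiley, 3rd edition, 1995.

\bibitem[Bun and Steinke(2016)]{bun2016}
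M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower
bounds.
In \emph{TCC}, 2016.

\bibitem[Dudley(2002)]{dudley2002}
R.~M. Dudley.
\emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[Feller(1971)]{feller1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, 2nd edition, 1971.

\bibitem[Kellerer(1972)]{kellerer1972}
H.~G. Kellerer.
Markov-Komposition und eine Anwendung auf Martingale.
\emph{Mathematische Annalen}, 198:99--122, 1972.

\bibitem[Koufogiannis et~al.(2016)]{koufogiannis2016}
F.~Koufogiannis, S.~Han, and G.~J. Pappas.
Gradual release of sensitive data under differential privacy.
\emph{Journal of Privacy and Confidentiality}, 7(2), 2016.

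\bibitem[Wang et~al.(2026)]{wang2026}
S.~Wang, J.~Li, Y.~Peng, P.~Zhao, W.~Ren, C.~Dong, J.~Li, and J.~Weng.
Multi-tier differential private query release.
arXiv:2606.15543, 2026.

\bibitem[Whitehouse et~al.(2022)]{whitehouse2022}
J.~Whitehouse, A.~Ramdas, Z.~S. Wu, and R.~Rogers.
Brownian noise reduction: Maximizing privacy subject to accuracy constraints.
In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{On the Choice of Bridges}\label{app:bridges}

This appendix explains why Lemma~\ref{lem:path} chooses all its laws at once.

The induction in Lemma~4.2 of \citet{andersson2025} uses bridges $\CC(r,s)$ to
define a walk on each finite set of levels.
A new release is drawn from the walk on the enlarged set, conditioned on the
old releases.
The result has the law of the enlarged walk only if the old walk is a marginal
of it.
For $\{r,t\}\subset\{r,s,t\}$ this requires
\begin{equation}\label{eq:consistent}
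\CC(r,s)*\CC(s,t)=\CC(r,t)\qquad(r>s>t).
\end{equation}
Both sides are bridges from $r$ to $t$, so \eqref{eq:consistent} holds if
bridges are unique, as their Appendix~A asserts.
They are unique when the characteristic functions of the $\DD(\rho)$ have no
zeros, so the Gaussian, Laplace and Poisson cases are unaffected.

In general uniqueness fails, by a classical example of Khintchine
\citep[Section~XV.2a]{feller1971}.
Let $\nu$ have density $(1-\cos z)/(\pi z^2)$.
Let $\nu'$ have mass $1/2$ at $0$ and mass $2/(\pi k)^2$ at $\pi k$ for each odd
integer $k$.
The characteristic function of $\nu$ is $\hat\nu(u)=\max(0,1-|u|)$.
That of $\nu'$ agrees with it on $[-1,1]$ and has period $2$.
Hence $\nu*\nu=\nu*\nu'$.
We use this pair to show that the correct bridge between two levels can depend
on levels that nobody has requested.

\begin{claim}
There are two families on $\R$, both satisfying a convolution preorder and
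having the same $\DD(1)$ and $\DD(2)$, for which \eqref{eq:consistent} forces
different bridges $\CC(2,1)$.
\end{claim}

\begin{proof}
For $\mu\in\{\nu,\nu'\}$ and a Borel set $A$, let $Q_\mu(A)$ be the compound
Poisson law with characteristic function
$\exp\int_A(e^{iuz}-1)\,\mu(dz)$.
Define
\[
\DD(\rho)=\nu*Q_\mu(A_\rho),\qquad
A_\rho=\begin{cases}
\R & \text{if }\rho\le1,\\
\{z:|z|\le 1/(\rho-1)\} & \text{if }1<\rho<2,\\
\emptyset & \text{if }\rho\ge2.
\end{cases}
\]
Then $Q_\mu(A_s\setminus A_r)$ is a bridge from $r$ to $s$.
Both choices of $\mu$ give $\DD(2)=\nu$, and both give the same $\DD(1)$, whose
characteristic function is $\hat\nu\,e^{\hat\mu-1}=\hat\nu\,e^{\hat\nu-1}$.

Take any bridges $\CC(r,s)$ satisfying~\eqref{eq:consistent}.
The characteristic function of $\DD(r)$ has no zeros in $(-1,1)$, so those of
$\CC(r,s)$ and $Q_\mu(A_s\setminus A_r)$ agree on that interval.
For $1<\rho<2$ the set $A_\rho$ is bounded, so $Q_\mu(A_\rho)$ has a finite
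moment generating function and is determined by its moments
\citep[Theorem~30.1]{billingsley1995}.
The law $\CC(2,\rho)$ has the same characteristic function near $0$, hence the
same moments, and therefore $\CC(2,\rho)=Q_\mu(A_\rho)$.

Now let $\rho\downarrow1$.
Then $\CC(2,\rho)\to Q_\mu(\R)$ weakly.
The characteristic function $\varphi_\rho$ of $\CC(\rho,1)$ tends to $1$ on
$(-1,1)$, and hence everywhere, because
$1-\operatorname{Re}\varphi_\rho(2u)\le4(1-\operatorname{Re}\varphi_\rho(u))$.
Taking the limit in $\CC(2,1)=\CC(2,\rho)*\CC(\rho,1)$ gives
$\CC(2,1)=Q_\mu(\R)$.
Its characteristic function at $u=2$ is $e^{-1}$ for $\mu=\nu$ and $1$ for
$\mu=\nu'$.
\end{proof}

The same happens for mechanisms with a standard privacy guarantee.
Convolving each $\DD(\rho)$ with $\mathrm{N}(0,1/(2\rho))$ makes both families
$\rho$-zCDP for queries of sensitivity one \citep{bun2016}, and the proof
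changes only by Gaussian factors.

\end{document}
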